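# The Noise Classes That Permit Almost Surely Convergent Single Trial Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded measurable regression function on a cube is to be minimized from noisy trials, no point being tried twice. The noise law may vary from point to point within a known, weakly closed, uniformly integrable class of zero-mean laws. We give a necessary and sufficient condition on the class for the existence of a search that converges with probability one. If it holds, independent uniform trial points suffice. If it does not, every single trial search fails with positive probability for some almost everywhere continuous function. For symmetric noise limited by a generalized moment bound, the dividing line is at exponential tails. For noise $\sigma(x)\xi$, where $0\le\sigma(x)\le1$ is unknown and $\xi$ has density proportional to $\exp(-|y|^p)$, a convergent search exists exactly when $p\ne1$.**

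## I. Introduction

Suppose that a function $Q$ must be minimized, and that a trial at $x$ returns $Q(x)$ plus zero-mean noise. One can remove the noise by averaging many trials at the same point; see [2] and, for recent work, [3]. When a trial cannot be repeated, one averages over neighboring points instead. Devroye [1, Theorems 2 and 6] showed that nearest neighbor averaging leads to a search that converges with probability one if $Q$ is continuous on a compact set and the noise satisfies a uniform exponential moment condition. The noise law may otherwise depend freely upon $x$. Later single observation methods, such as that of Kiatsupaibul, Smith, and Zabinsky [4], also use continuity.

The target in [1] is the essential infimum of $Q$, which is defined without continuity, and the introduction of [1] ties the success of single trials to $Q$ being almost continuous. It is therefore natural to ask for which noises the convergence theorem extends to almost everywhere continuous functions, or to all bounded measurable ones, if any search whatever is allowed.

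The closest earlier work known to us is that of Devroye and Krzyżak [5]. They consider general $Q$ under additive noise and relate the convergence of the rule that picks the smallest observation to the stability of the sample minimum of the noise. When the noise law varies with $x$, however, a small observation may only indicate a large variance. Moreover, rapid oscillations of $Q$ can pass for noise.

The main result of this paper answers the question for every weakly closed, uniformly integrable noise class. The criterion involves the distribution of one observation only. It is the same for almost everywhere continuous and for measurable $Q$, and the same for crude and for sequential sampling. We then evaluate it for several standard classes. Gaussian noise with an unknown bounded variance function permits a convergent search. Laplace noise with an unknown scale function in $[0,1]$ does not, although it satisfies the noise condition of [1]. A second criterion shows that in the Gaussian case the search must be allowed to recommend points that it tries.

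Several ingredients are classical. Random fine structure in a regression function is the usual source of slow rates [6]. Our nested construction is of the Baire category and diagonal type used in [7], [8]. Minimax separation of convex sets of laws goes back to Le Cam and Kraft [9], and the usefulness of a light lower tail is a theme of [5]. Two examples use stopped Brownian motion, as in the Skorokhod embedding. The proofs are collected in the Appendix.

## II. Searches and Noise Classes

Let $B=[0,1]^d$ carry Lebesgue measure. A *noise class* $\mathcal N$ is a nonempty set of zero-mean laws on the real line that is closed under weak convergence and uniformly integrable:

$$\lim_{s\to\infty}\ \sup_{\nu\in\mathcal N}\int_{|y|\ge s}|y|\,\nu(dy)=0 .$$

An *environment* $e$ is a Borel map $x\mapsto(Q(x),\nu_x)$ from $B$ to $R\times\mathcal N$ with $Q$ bounded. Given the past, a trial at $x$ returns $Q(x)+\xi$, where $\xi$ has law $\nu_x$. We write $q_{\min}=\operatorname{ess\,inf}Q$. A *step environment* is one that is constant in a neighborhood of almost every point. Its regression function is thus almost everywhere continuous.

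A *search* has a source of randomness $U$. Its $n$th trial point $X_n$ is a Borel function of $U$ and the earlier results $Y_1,\dots,Y_{n-1}$. Its recommendation $X_n^*$ is a Borel function of $U,Y_1,\dots,Y_n$. The search may depend upon $\mathcal N$, but it is given no bound on $Q$. It is a *single trial search* if, in every environment, the $X_n$ are distinct with probability one. It *converges* in $e$ if

$$P_e\Big\{\limsup_{n\to\infty}Q(X_n^*)\le q_{\min}\Big\}=1 .$$

This is the strong conclusion of [1, Theorem 6].

## III. A Necessary and Sufficient Condition

Let $\pi$ be the law of a random pair $(M,\Lambda)$ in $R\times\mathcal N$. Given the pair, draw $\xi$ from $\Lambda$ and put $Y=M+\xi$. We call $\pi$ a *disguise* of $\nu\in\mathcal N$ if $Y$ has law $\nu$. It has *range* $[a,b]$ if $a\le M\le b$ with probability one. Every $\nu$ has the trivial disguise $M=0$, $\Lambda=\nu$.

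A disguise describes a region in which $Q$ oscillates by the amount $M$, but whose pooled results are those of a constant function with noise $\nu$. Define

$$p_\pi(\delta,y)=P\{M\ge\delta\mid Y=y\}.$$

This is the chance that a point of the region is too high by at least $\delta$, given its one observation.

*Condition C1:* For every integer $K\ge1$ there are positive numbers $\eta_1(K),\eta_2(K),\dots$ with the following property. If $\nu\in\mathcal N$, $j\ge1$, and $\pi_i$ is a disguise of $\nu$ with range $[-\eta_i(K),K]$ for $1\le i\le j$, then

$$\operatorname*{ess\,inf}_{y}\ \sum_{i=1}^j p_{\pi_i}(1/i,y)=0, \tag{1}$$

where the essential infimum is taken with respect to $\nu$.

*Theorem 1:* For a noise class $\mathcal N$, the following are equivalent.

i) Condition C1 holds.

ii) Some search with independent uniform trial points and $X_n^*\in\{X_1,\dots,X_n\}$ converges in every environment.

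iii) Some single trial search converges in every step environment.

Only disguises that reach slightly below zero matter, because little room is left below a region whose average is near $q_{\min}$. Such disguises may exist and still be harmless, provided that some observed values almost exclude a high point. The sum in (1) appears because one recommendation must serve several accuracies at once.

Two special cases are useful. First, C1 holds if every disguise with bounded range has $M=0$. This is so when all members of $\mathcal N$ have the same finite variance, since $EY^2=EM^2+E\xi^2$.

Second, C1 fails if there is a $\delta>0$ such that, for every $\eta>0$, some member of $\mathcal N$ has a disguise $\pi$ with

$$\text{range }[-\eta,1]\qquad\text{and}\qquad \operatorname*{ess\,inf}_y\,p_\pi(\delta,y)>0. \tag{2}$$

Indeed, take $K=1$, $j\ge1/\delta$, $\eta=\eta_j(1)$, $\pi_j=\pi$, and the other $\pi_i$ trivial.

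Theorem 1 concerns existence only. The search in ii) uses weight functions obtained from a minimax theorem, and we claim no rate for it.

## IV. Symmetric Noise

Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(0)=0$ and $\psi(y)/y\to\infty$ as $y\to\infty$. Let $\mathcal N_\psi$ consist of the zero-mean laws with $\int\psi(|y|)\,\nu(dy)\le1$, and let $\mathcal S_\psi$ consist of its symmetric members. Both are noise classes.

*Theorem 2:* The class $\mathcal S_\psi$ satisfies C1 if and only if

$$\limsup_{y\to\infty}\ y^{-1}\log\psi(y)=\infty. \tag{3}$$

The class $\mathcal N_\psi$ never satisfies C1.

Thus continuity can be dropped altogether for symmetric noise with a known bound, or with a known sub-Gaussian tail bound, however irregularly its law depends upon $x$. Under an exponential moment bound alone, continuity cannot be weakened to continuity almost everywhere, even if the noise is symmetric.

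## V. Noise of Known Shape and Unknown Scale

Consider the model $Y=Q(x)+\sigma(x)\xi$, in which only the law of $\xi$ and the range of $\sigma$ are known.

*Theorem 3:* Let $\xi$ have density proportional to $\exp(-|y|^p)$, where $p>0$, and let $0\le\sigma_0<1$. The class of the laws of $\sigma\xi$, $\sigma_0\le\sigma\le1$, violates C1 if and only if $p=1$ and $\sigma_0=0$.

The difficulty is therefore not monotone in the weight of the tails. For $p>1$, a very low observation speaks for the point at which it was made. For $p<1$, the tails reveal the scale, and the variance then reveals any oscillation of $Q$. For $p=1$ and $\sigma_0=0$, both mechanisms fail. The proof shows that two noise laws are already enough for this: a Laplace law and the point mass at zero.

## VI. Search with Untried Candidates

The scheme of [1, Section VII] allows candidates to be drawn independently of the trial points and ranked by a regression estimate. Call a search *blind* if, with probability one in every environment, none of its recommendations is ever a trial point.

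*Condition C2:* For all $K\ge1$ and $\delta>0$ there is an $\eta>0$ such that every disguise with range $[-\eta,K]$ has $P\{M\ge\delta\}=0$.

*Theorem 4:* If a noise class satisfies C2, some blind single trial search converges in every environment. If it violates C2, no blind single trial search converges in every step environment. The class of centered Gaussian laws with variances in $[v_0,v_1]$, where $0\le v_0<v_1<\infty$, satisfies C1 but not C2.

Hence, for Gaussian noise of varying variance, no regression estimate makes a single trial search among untried candidates converge for all bounded, almost everywhere continuous $Q$. A search that also uses the observation made at the candidate can do so for all bounded measurable $Q$.

## Appendix

A noise class is tight and closed, hence weakly compact. We write $\rho$ for the Lévy distance. It is invariant under common shifts, and shifting one law by $h$ changes it by at most $|h|$. A *cube* is a half-open dyadic subcube of $[0,1)^d$.

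For any law $\pi$ of $(M,\Lambda)$, let $P_\pi$ be the law of $Y$, and put $P_\pi^i(A)=P\{Y\in A,\ M\ge1/i\}$.

We use Sion's minimax theorem [10] in the following form. Let $\mathcal R$ and $\mathcal W$ be convex subsets of topological vector spaces, with $\mathcal R$ compact. If a real function $\Phi$ is upper semicontinuous and concave on $\mathcal R$, and lower semicontinuous and convex on $\mathcal W$, then $\inf_{\mathcal W}\sup_{\mathcal R}\Phi=\sup_{\mathcal R}\inf_{\mathcal W}\Phi$.

*Lemma 1:* Assume C1, fix $K$ and $j$, and let $\Pi_i$ be the set of all laws on $[-\eta_i(K),K]\times\mathcal N$. There are $\tau>0$, laws $\nu_1,\dots,\nu_s\in\mathcal N$, and continuous functions $w_1,\dots,w_s:R\to(0,1]$ such that

a) every member of $\mathcal N$ is within $\tau$ of some $\nu_l$;

b) if $i\le j$, $\pi\in\Pi_i$, and $\rho(P_\pi,\nu_l)\le3\tau$, then

$$\int w_l\,dP^i_\pi\le2^{-j}\int w_l\,dP_\pi .$$

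*Proof:* Each $\Pi_i$ is convex and weakly compact. For bounded continuous $w$, the function $(m,\lambda)\mapsto\int w(m+y)\lambda(dy)$ is continuous. Hence $\pi\mapsto P_\pi$ is continuous. Since $\{m\ge1/i\}$ is closed, $\pi\mapsto\int w\,dP_\pi^i$ is upper semicontinuous when $w\ge0$.

Fix $\nu\in\mathcal N$, and put

$$\mathcal R=\prod_{i=1}^j\{\pi\in\Pi_i:P_\pi=\nu\}.$$

Each factor is compact and convex and contains the trivial disguise. Let $\mathcal W$ be the set of bounded, continuous, strictly positive $w$ with $\int w\,d\nu=1$, under the supremum norm. Define

$$\Phi(\pi_1,\dots,\pi_j;w)=\sum_{i=1}^j\int w\,dP^i_{\pi_i}=\int wg\,d\nu,
\qquad g(y)=\sum_{i=1}^jp_{\pi_i}(1/i,y).$$

By (1), the set $\{g<\epsilon\}$ has positive $\nu$-measure for every $\epsilon>0$. Its normalized indicator is a limit in $L_1(\nu)$ of members of $\mathcal W$, and $0\le g\le j$. Thus $\inf_{\mathcal W}\Phi=0$ at every point of $\mathcal R$. The minimax theorem supplies one $w\in\mathcal W$ with $\Phi<2^{-j-1}$ throughout $\mathcal R$.

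It follows that the compact set

$$\bigcup_{i\le j}\Big\{P_\pi:\ \pi\in\Pi_i,\ \int w\,dP_\pi^i\ge2^{-j-1}\Big\}$$

does not contain $\nu$. Let $V_\nu$ be the set of laws $P$ outside it for which $\int w\,dP>1/2$. This is an open neighborhood of $\nu$, and $w$ satisfies the inequality in b) whenever $P_\pi\in V_\nu$.

By compactness, there is a $\tau>0$ such that every closed ball of radius $3\tau$ centered in $\mathcal N$ lies in some $V_\nu$. Choose a finite $\tau$-net of $\mathcal N$, and assign to each of its points the corresponding $w$, divided by its supremum. Q.E.D.

*Proof of Theorem 1, i) implies ii):* We describe a search that asks for independent uniform points in specified cubes. It can be run on independent uniform points of $B$ by waiting each time for the next point that falls in the required cube.

Enumerate the cubes as $A_1,A_2,\dots$. Let $P_A$ be the law of the result of a trial at a uniform point of $A$, and let $m(A)$ be its mean. Apply the martingale convergence theorem to $Q$ and to the distribution functions of the results at rational arguments. For almost every $x$, as the cube $A$ shrinks to $x$, we obtain

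$$m(A)\to Q(x),\qquad P_A\text{ shifted by }-m(A)\ \to\ \nu_x\ \text{ weakly}. \tag{4}$$

In *round* $r$, the search makes $n_r$ fresh trials in each of $A_1,\dots,A_r$ and computes their empirical means $\hat m_r(A)$ and empirical laws $\hat P_r(A)$. The round is *accurate* if, for all these cubes,

$$|\hat m_r(A)-m(A)|\le1/r,\qquad \rho(\hat P_r(A),P_A)\le1/r .$$

Choose $n_r$, depending only upon $r$ and $\mathcal N$, so that this has probability at least $1-2^{-r}$ whenever $|Q|\le r$. For the means, this is possible by uniform integrability, truncation, and Chebyshev's inequality. For the laws, it is possible because the Glivenko–Cantelli theorem holds uniformly over all distributions.

With probability one, only finitely many rounds are inaccurate. Let $u_r$ and $v_r$ be the smallest and largest empirical means in round $r$. By (4),

$$u_r\to q_{\min},\qquad v_r\to\operatorname{ess\,sup}Q. \tag{5}$$

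The rounds are grouped into *stages*. Stage $j$ has three steps.

1. Put $K_j=\lceil v_r-u_r\rceil+1$, using the last completed round (and $K_1=1$). Take $\tau$, the $\nu_l$, and the $w_l$ from Lemma 1 for $K_j$ and $j$.

2. Perform further rounds until, in some round $r\ge1/\tau$, there are a cube $A$ among the first $r$ and an index $l$ such that, with $c_j=\hat m_r(A)$,
$$c_j\le u_r+1/j,\qquad \rho\big(\hat P_r(A)\text{ shifted by }-c_j,\ \nu_l\big)\le2\tau .$$
Use the first such pair $(A,l)$.

3. Try fresh uniform points of $A$, accepting a point with result $Y$ with probability $w_l(Y-c_j)$, until one is accepted.

The recommendation is always the most recently accepted point, or $X_1$ if there is none.

Every stage ends with probability one. Indeed, by (4) and a), some cube has $m(A)<q_{\min}+1/(2j)$ and a centered law within $3\tau/2$ of some $\nu_l$. If step 2 went on forever, this cube would pass its test in all late rounds, a contradiction. Step 3 ends because $w_l>0$.

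Fix $i$. Let $E_j$ be the event that the last round of stage $j$ is accurate and that

$$-\eta_i(K_j)\le Q-c_j\le K_j\quad\text{almost everywhere}.$$

This event is determined before step 3. By (5), $c_j\to q_{\min}$. Also, $K_j$ eventually takes at most two values, each at least $\operatorname{ess\,sup}Q-q_{\min}+1/2$. Thus, with probability one, $E_j$ occurs for all large $j$.

Suppose that $j\ge i$ and that $E_j$ occurs. For $X$ uniform in the chosen cube, the law $\pi$ of $(Q(X)-c_j,\nu_X)$ belongs to $\Pi_i$, and $\rho(P_\pi,\nu_l)\le2\tau+1/r\le3\tau$. The conditional probability that the accepted point has $Q\ge c_j+1/i$ is therefore

$$\int w_l\,dP_\pi^i\Big/\int w_l\,dP_\pi\le2^{-j}.$$

The Borel–Cantelli lemma gives $\limsup Q(X_n^*)\le q_{\min}+1/i$ with probability one. Since $i$ is arbitrary, the search converges. Q.E.D.

Clearly ii) implies iii). For the remaining implication, fix an integer $K\ge1$ and a single trial search that converges in every step environment.

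Let $e$ be a step environment whose regression function satisfies $a<\inf Q_e$ and $Q_e\le K+1$, and let $D$ be a cube. The *cylinder* $\mathcal C(e,D,a)$ consists of all step environments that agree with $e$ off $D$ and satisfy $a\le Q\le K+1$ everywhere. A cylinder $\mathcal C(e',D',a')$ *refines* it if $e'\in\mathcal C(e,D,a)$, $D'\subseteq D$, and $a'\ge a$. A refinement is a subset of the original cylinder.

*Lemma 2:* Suppose that $q_{\min}<c$ for every member of $\mathcal C(e,D,a)$. For every $\gamma>0$, there are a refinement and an integer $N$ such that all members $f$ of the refinement satisfy

$$P_f\{Q_f(X_n^*)>c\text{ for some }n\ge N\}\le\gamma .$$

*Proof:* Suppose not, and put $e_0=e$, $D_0=D$. Assume that we have $e_{m-1}\in\mathcal C(e,D,a)$ with $\inf Q_{e_{m-1}}>a$, and a cube $D_{m-1}\subseteq D$. Choose $a'$ strictly between $a$ and this infimum. Then $\mathcal C(e_{m-1},D_{m-1},a')$ is a refinement. It therefore has a member $e_m$ for which, with some finite $t_m$,

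$$P_{e_m}\{Q_{e_m}(X_n^*)>c\text{ for some }m\le n\le t_m\}>\gamma .$$

Note that $\inf Q_{e_m}\ge a'>a$.

At most $2t_m$ points are tried or recommended by time $t_m$. Split $D_{m-1}$ into more than $4t_m/\gamma$ cubes of diameter at most $1/m$. One of them, say $D_m$, contains such a point with $P_{e_m}$-probability less than $\gamma/2$. This completes the inductive step.

Define $f=e_m$ off $D_m$ for every $m$. These definitions are consistent. On $\bigcap_mD_m$, which has at most one point, put $f=e$. Then $f$ is a step environment in $\mathcal C(e,D,a)$. The runs in $f$ and $e_m$ can be coupled to agree until a trial is made in $D_m$, so that

$$P_f\{Q_f(X_n^*)>c\text{ for some }n\ge m\}\ge\gamma/2\qquad\text{for all }m.$$

This contradicts convergence in $f$. Q.E.D.

*Proof of Theorem 1, iii) implies i):* We first extract the numbers $\eta_i(K)$ from the search. We construct successive refinements $\mathcal C_i=\mathcal C(e_i,D_i,a_i)$, with $0=a_0<a_1<\cdots$ and $\inf Q_{e_i}\le1$, and integers $N_i$ such that, for $i\ge1$,

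$$P_f\{Q_f(X_n^*)\ge a_i+1/i\text{ for some }n\ge N_i\}\le2^{-i-1}
\qquad\text{for all }f\in\mathcal C_i. \tag{6}$$

Start with $Q_{e_0}\equiv1$, any constant noise law, and $D_0=[0,1)^d$. Given $\mathcal C_{i-1}$, choose

$$a_{i-1}<a<b<\inf Q_{e_{i-1}},\qquad b<a+1/(2i).$$

Take two disjoint cubes $D,D'$ in $D_{i-1}$, and obtain $e$ from $e_{i-1}$ by setting $Q=b$ on $D'$. Every member of $\mathcal C(e,D,a)$ has $q_{\min}\le b$. Lemma 2, with $c=a+1/(2i)$ and $\gamma=2^{-i-1}$, yields $\mathcal C_i$ and $N_i$. Now define

$$\eta_i(K)=a_{i+1}-a_i>0 .$$

Suppose that (1) fails for these numbers and some $\nu,j,\pi_1,\dots,\pi_j$. Write $p_i(y)=p_{\pi_i}(1/i,y)$ and $\bar p_i=\int p_i\,d\nu$. There is an $\epsilon>0$ such that

$$\sum_{i=1}^jp_i(y)\ge j\epsilon\quad\nu\text{-almost everywhere},\qquad\text{and hence}\qquad\sum_{i=1}^j\bar p_i\ge j\epsilon. \tag{7}$$

We will contradict (6).

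*Forcing many recommendations.* Put $D=D_{j+1}$ and $N=\max_{i\le j}N_i$. Let $f$ be a step environment that agrees with $e_{j+1}$ off $D$. On $D$, give it the noise law $\nu$ and a regression function with values in $(a_{j+1},1]$ and essential infimum $a_{j+1}$.

Then $q_{\min}=a_{j+1}$ is not attained, and $Q_f$ is bounded away from it off $D$. Since the search converges in $f$, with probability one it recommends infinitely many distinct points of $D$ after time $N$.

Give each such point $z$ an *$i$-score at time $n$*. The score is $p_i(Y-Q_f(z))$ if $z$ has been tried by time $n$ with result $Y$, and it is $\bar p_i$ otherwise. No point is tried twice, so every score is eventually constant.

The noise of every trial in $D$ has law $\nu$. Thus, by (7), with probability one each of these points has a final $i$-score of at least $\epsilon$ for some $i\le j$. Because $\sum_{i\le j}2^{-i}<1$, there is a fixed $i\le j$ for which infinitely many of the points have final $i$-score at least $\epsilon$ with probability greater than $2^{-i}$.

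Choose an integer $L$ with $(1-\epsilon)^L<1/2$. Next choose a large $n$, and then a sufficiently fine partition of $D$ into equal cubes, called cells. By Fatou's lemma and continuity of probability, we can arrange that $P_f(H)>2^{-i}$, where $H$ is the event that

- at least $L$ distinct points of $D$ among $X_N^*,\dots,X_n^*$ have $i$-score at least $\epsilon$ at time $n$;
- $X_1,\dots,X_n$ are distinct, and no cell contains two distinct points among $X_1,\dots,X_n,X_1^*,\dots,X_n^*$.

We regard $H$ as a fixed set of values of $(U,Y_1,\dots,Y_n)$.

*Inserting the disguise.* Give the cells $C$ independent marks $(M_C,\Lambda_C)$ with law $\pi_i$. Let $\tilde f$ have regression function $Q_f+M_C$ and noise law $\Lambda_C$ on $C$, and let it agree with $f$ off $D$. On $D$,

$$a_i\le a_{j+1}-\eta_i(K)\le Q_{\tilde f}\le K+1 .$$

Hence $\tilde f\in\mathcal C_i$ with probability one.

Run the search in $\tilde f$, drawing each mark only when its cell is first tried, and drawing the unused marks after time $n$. At the first trial in a cell, the mark and $Y-Q_f(X)$ have the joint law of $((M,\Lambda),M+\xi)$ under $\pi_i$, independently of the past. We may therefore draw $Y-Q_f(X)$ from $\nu$ first, and the mark afterwards from its conditional law. The mark has no further effect on the run unless the cell is tried again.

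Consequently, $H$ has the same probability in this experiment as in $f$. Given a run in $H$, the marks are independent. Moreover, for each of the $L$ points, the conditional probability that its cell has $M_C\ge1/i$ equals its $i$-score. If this happens, then $Q_{\tilde f}\ge a_i+1/i$ at that point. Thus

$$P\{Q_{\tilde f}(X_m^*)\ge a_i+1/i\text{ for some }m\ge N_i\}
\ge P_f(H)\big(1-(1-\epsilon)^L\big)>2^{-i-1}.$$

Averaging (6) over the marks gives the opposite inequality. Therefore (1) holds, and since $K$ was arbitrary, so does C1. Q.E.D.

*Proof of Theorem 2:* Assume (3). Let $\nu\in\mathcal S_\psi$, and put $\bar F(y)=\nu[y,\infty)=\nu(-\infty,-y]$. In any disguise of $\nu$, symmetry of $\Lambda$ implies that $(M,Y)$ and $(M,2M-Y)$ have the same law. Hence

$$P\{Y\le-y,\ M\ge\delta\}=P\{Y\ge y+2M,\ M\ge\delta\}\le\bar F(y+2\delta).$$

Suppose that the left side of (1) equals $\kappa>0$. Integration over $(-\infty,-y]$ gives

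$$\kappa\bar F(y)\le j\bar F(y+2/j)\qquad\text{for all }y\ge0 .$$

As $\bar F(0)\ge1/2$, iteration yields $\bar F(y)\ge ce^{-Cy}$ for some $c,C>0$. But $\psi(y)\bar F(y)\le1$, which contradicts (3). Thus C1 holds, with any choice of the $\eta_i(K)$.

If (3) fails, then $\psi(y)\le Ce^{Cy}$ for some $C$. By dominated convergence, $\mathcal S_\psi$ contains the Laplace law $\nu$ with density $h(y)=e^{-|y|/s}/(2s)$ for some small $s>0$. It also contains the point mass $\delta_0$.

Let $\beta$ be standard Brownian motion, and let $Z$ be an independent exponential time with mean $2s^2$. Then $\beta_Z$ has characteristic function $(1+s^2t^2)^{-1}$, so its law is $\nu$. Let $T$ be the exit time of $\beta$ from $(-\eta,1)$, and put

$$M=\beta_{\min(T,Z)},\qquad
\Lambda=\begin{cases}\nu,&T<Z,\\ \delta_0,&T\ge Z.\end{cases}$$

By the strong Markov property and the lack of memory of $Z$, the conditional law of $\beta_Z-M$ given $(M,\Lambda)$ is $\Lambda$. We have obtained a disguise of $\nu$ with range $[-\eta,1]$. With $\theta=P\{T<Z,\ \beta_T=1\}>0$,

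$$p_\pi(1,y)=\theta\,h(y-1)/h(y)\ge\theta e^{-1/s}.$$

This is (2).

Finally, consider $\mathcal N_\psi$. Choose $0<s\le1$ with $\psi(2s)\le1$. Let $M$ have mean zero and take the two values $s/2$ and $-\min(\eta,s/2)$. Given $M$, let $Y=\pm s$ with conditional mean $M$. The conditional law of $Y-M$ belongs to $\mathcal N_\psi$, as does the law of $Y$, which is uniform on $\{-s,s\}$. Given $M=s/2$, each value of $Y$ has probability at least $1/4$. Hence $p_\pi(s/2,\pm s)\ge P\{M=s/2\}/2>0$, and (2) holds again. Q.E.D.

*Proof of Theorem 3:* For $p>1$, the class lies in $\mathcal S_\psi$ with $\psi(y)=c(\exp(y^p/2)-1)$ and $c$ small, and it inherits C1. For $p=1$ and $\sigma_0=0$, the Brownian construction above gives (2).

In the remaining cases, we show that every disguise with bounded range has $M=0$. Such a disguise is an equality in law between $s\xi$ and $M+S\xi$, where $(M,S)$ is independent of $\xi$, both $s$ and $S$ lie in $[\sigma_0,1]$, and $|M|\le L$ for some $L$. Comparing second moments gives

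$$s^2E\xi^2=EM^2+ES^2\,E\xi^2 .$$

This settles the case $s=0$. For $s>0$, it suffices to prove that $S=s$ with probability one. With $\bar F(y)=P\{\xi\ge y\}$,

$$E\,\frac{\bar F((y-M)/S)}{\bar F(y/s)}=1,\qquad y>L, \tag{8}$$

where the numerator is zero if $S=0$.

Let $p<1$. Then $\bar F(y)\sim cy^{1-p}\exp(-y^p)$. As $y\to\infty$, the ratio in (8) tends to $0$, $1$, or $\infty$ according as $S<s$, $S=s$, or $S>s$. Fatou's lemma gives $S\le s$ with probability one. The ratio is then at most $\bar F((y-L)/s)/\bar F(y/s)$, which tends to one. Dominated convergence gives $P\{S=s\}=1$.

Let $p=1$ and $\sigma_0>0$. Now (8) reads

$$E\{e^{M/S}e^{-y/S}\}=e^{-y/s},\qquad y>L.$$

By uniqueness of Laplace transforms, the finite measure $A\mapsto E\{e^{M/S};\,1/S\in A\}$ is concentrated at $1/s$. Again $S=s$ with probability one. Q.E.D.

*Proof of Theorem 4:* Assume C2, and let $\eta_i(K)$ be the number that it provides for $\delta=1/i$. In the proof of Lemma 1, $\Phi$ vanishes on $\mathcal R$, so we may take every $w_l\equiv1$. Step 3 of the search then needs no trial: it recommends a fresh uniform point of $A$. If the initial recommendation is also a fresh uniform point, the search is blind. The convergence proof is unchanged.

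Conversely, suppose that a blind single trial search converges in every step environment. Construct the $\eta_i(K)$ as in the proof that iii) implies i). Suppose that some disguise $\pi_j$ with range $[-\eta_j(K),K]$ has $\bar p_j=P\{M\ge1/j\}>0$. In the environment $f$ of that proof, no recommended point is tried, so all $j$-scores equal $\bar p_j$. The argument, with $i=j$ and $\epsilon=\bar p_j$, contradicts (6). Hence C2 holds.

The Gaussian class lies in $\mathcal S_\psi$ for $\psi(y)=c(\exp(y^2/(4v_1))-1)$ with $c$ small, so it satisfies C1. With $\beta$ and $T$ as above, let $T'=\min(T,v_1-v_0)$ and $M=\beta_{T'}$. Let $\Lambda$ be the centered Gaussian law with variance $v_1-T'$. By the strong Markov property, this is a disguise of the law of $\beta_{v_1}$, with range $[-\eta,1]$. Since $P\{M=1\}>0$ for every $\eta>0$, C2 fails. Q.E.D.
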